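# A Characterization of the Loss Functions for Robust Estimation of Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Tu showed that many treatment effect learners share one objective function. It identifies the effect under absolute as well as squared error, however poorly the baseline is modeled. We ask which loss functions have this property. For two arms and a scalar outcome we find all continuous ones. They correspond one-to-one to a class of measures on the plane of potential outcomes, and the excess loss is the mass of a triangle. For any number of arms and outcomes, we prove that the unified formulation is complete in a linear sense. Every outlier-resistant loss of polynomial growth that identifies the effect is, up to terms that cancel, a limit of linear combinations of its least absolute deviation (LAD) learners. Without outlier resistance one more family is needed, the Bregman losses, and it is needed exactly when there are at least three arms and at least two outcomes. We also give a bounded loss that identifies the effect, and we determine the attainable efficiency. With two arms, smooth identifying losses can approach the information bound only for log-concave errors. With three or more arms, they can approach it for a chosen contrast under every error density with finite Fisher information.

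## 1. Introduction

Individualized treatment requires an estimate of how the effect of a therapy varies with patient characteristics. No patient's effect is ever observed, so a candidate estimate cannot be scored against the truth. Analysts instead minimize a loss computed from the observed outcome and treatment, designed so that its expectation is smallest at the true effect.

Such losses have been found one at a time. Examples include A-learning [1], the modified covariate methods [2,3], the R-learner [4], and its robust counterpart [5]. Li, Wang and Tu [6] brought these together with inverse propensity weighting in the single expression
$$w(X,T)\,\rho\{Y-g(X)-c(X,T)\tau(X)\}.$$
When the error is independent of treatment given the covariates, their constraints on $w$ and $c$ make the true effect a minimizer for every $g$, under both the $L_2$ and the $L_1$ loss. Their work leaves open what the expression misses.

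In ordinary prediction the corresponding question has been answered. Savage [7] found all losses for the mean. Similar descriptions exist for quantiles and expectiles [8,9] and for several vector-valued functionals [10], and they transfer to regression [11]. These results concern a given functional on a convex class of distributions. The model of [6] is not convex, and different losses extend the treatment effect to different functionals outside it. We know of no characterization for this model.

We supply one here. Theorems 1 and 2 describe the two-arm losses exactly. Theorem 3 shows that the LAD learners of [6] span the robust losses for any number of arms and outcomes. Theorem 4 gives the efficiency attainable over all smooth losses, convex or not.

## 2. Proposed Characterization

### 2.1 Models and Assumptions

Let $T\in\{0,\dots,K\}$ be the treatment and $Y\in\mathbb R^m$ the outcome. For instance, $m=2$ for systolic and diastolic blood pressure. We consider the model
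$$Y=\tau_T(X)+U,\qquad \tau_0\equiv0,$$
where $\tau_j$ is the effect of arm $j$ relative to arm $0$, and $U$ contains the baseline and the error. The setting of [6] is $K=m=1$, with our arm $0$ as their $T=-1$.

*Assumption 1 (Ignorability).* $T$ is independent of the potential outcomes given $X$.

*Assumption 2 (Positivity).* $p_j(x)=P(T=j\mid X=x)>0$ for all $j$.

*Assumption 3 (Conditionally independent error).* $U$ is independent of $T$ given $X$.

We fix $x$ and drop it from the notation. A candidate effect is $a=(a_1,\dots,a_K)\in\mathbb R^{Km}$, with $a_0=0$. A loss $\ell(a;y,t)$ may depend on $x$, on the propensity scores, and on fixed working functions such as $g$. We identify it with the functions
$$L_j(a,y)=p_j\,\ell(a;y,j),\qquad j=0,\dots,K.$$
All losses are continuous in $(a,y)$, and "smooth" means $C^\infty$.

A loss is **valid** if $\tau$ minimizes $E\ell(a;Y,T)=\sum_jEL_j(a,U+\tau_j)$ for every $\tau$ and every compactly supported law of $U$. It is **strictly valid** if the minimizer is always unique. Define the **potential** and the **regret** by
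$$V(u,\tau)=\sum_jL_j(\tau,u+\tau_j),\qquad D(a;u,\tau)=\sum_jL_j(a,u+\tau_j)-V(u,\tau).$$
We also write $V(\mathbf y)$ and $D(a;\mathbf y)$, where $y_j=u+\tau_j$ are the potential outcomes. The expected loss is linear in the law of $U$. Hence validity means $D\ge0$, and strict validity means $D>0$ for $a\ne\tau$.

A loss is **null** if $L_j=h_j(a)+q_j(y)$ with $\sum_jh_j=0$. Two losses have the same regret exactly when they differ by a null loss (Appendix A.1).

A loss is **robust** if, for every $j$,
$$L_j(a,y)-L_j(0,y)=o(|y|)\quad\text{as }|y|\to\infty,\text{ locally uniformly in }a.$$
The LAD and Huber learners are robust, and least squares is not.

### 2.2 The Existing Losses

1. *The unified learners.* For weights $\omega_j>0$ summing to one, let
$$L_j(a,y)=\omega_j\,\rho\Big(y-g-a_j+\sum_k\omega_ka_k\Big).\tag{1}$$
For $K=m=1$ these are, up to a positive factor, the losses with $w>0$ that satisfy Conditions C1–C3 of [6]. The modified covariate method has $\omega_0=1/2$, the R-learner has $\omega_0=p_0$, and inverse propensity weighting has $\omega_0=p_1$. The potential is $\rho(\sum_j\omega_jy_j-g)$. We call (1) an **LAD learner** if $\rho(s)=|\xi^\top s|$ for some $\xi\in\mathbb R^m$.

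2. *The Bregman losses.* For a smooth convex function $\Phi$, let
$$L_j(a,y)=-\nabla_j\Phi(a)^\top y\quad(j\ge1),\qquad L_0(a,y)=\sum_{j\ge1}\nabla_j\Phi(a)^\top(y+a_j)-\Phi(a).\tag{2}$$
Up to a null loss, this is Savage's loss [7] applied to the inverse propensity weighted outcome. Its potential is $-\Phi(\tau)$ and its regret is $\Phi(\tau)-\Phi(a)-\nabla\Phi(a)^\top(\tau-a)$.

*Remark 1.* The loss (1) is valid if and only if $\rho$ is convex (Appendix A.1). This excludes the bisquare loss, which [6] lists among its examples. Take $K=1$, $\omega_0=1/2$ and $\tau=0$, and let $U-g$ equal a constant $s$ beyond the bisquare cutoff. The expected loss at $a=\pm2s$ is then half of that at the truth. Freedman and Diaconis [12] found related failures in one-sample problems.

### 2.3 All Valid Losses for Two Arms

Let $K=m=1$, and let $\Delta(a;\mathbf y)$ be the closed triangle with vertices
$$(y_0,y_1),\qquad (y_0,y_0+a),\qquad (y_1-a,y_1).$$
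The first vertex is the true pair of potential outcomes. The other two are the pairs that $a$ imputes from each arm. Let $\mathcal M$ be the set of locally finite Borel measures on $\mathbb R^2$ that vanish on every horizontal line, every vertical line, and every line of slope one.

**Theorem 1.** *A loss is valid if and only if*
$$D(a;\mathbf y)=\nu\{\Delta(a;\mathbf y)\}\quad\text{for all }a,\mathbf y\tag{3}$$
*for some $\nu\in\mathcal M$. This is a bijection between $\mathcal M$ and the valid losses modulo null losses. In one direction it is given by $\nu=\partial^2V/\partial y_0\partial y_1$. In the other it is given by*
$$L_j(a,y)=(-1)^j\int k_a(z)\,\{1(z_j\le y)-1(z_0\le0)\}\,d\nu(z),\qquad j=0,1,\tag{4}$$
*where $k_a(z)=1(z_1-z_0\le a)-1(z_1-z_0\le0)$. The loss is strictly valid if and only if $\nu$ has full support.*

Up to constants, least squares corresponds to Lebesgue measure. An LAD learner corresponds to arc length on the line $\omega_0z_0+\omega_1z_1=g$. Thus the choice of learner sets the slope of a line, and the augmentation $g$ sets its position.

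The representation also shows what every valid loss estimates when Assumption 3 fails.

**Corollary 1.** *Let $F_0$ and $F_1$ be arbitrary distribution functions of $Y$ in the two arms. For a valid loss, suppose $R(a)=E\{\ell(a;Y,T)-\ell(0;Y,T)\}$ is finite for all $a$. Then, for $a<a'$,*
$$R(a')-R(a)=\int_{a<z_1-z_0\le a'}\{F_1(z_1)-F_0(z_0)\}\,d\nu(z).\tag{5}$$
*If the loss is strictly valid, every local minimizer of $R$ lies between the infimum and the supremum of the quantile treatment effects $F_1^{-1}(s)-F_0^{-1}(s)$, $0<s<1$.*

*Remark 2.* For LAD learners, (5) gives the quantile equation in the proof of Property 3 of [6]. Givens and colleagues [13] use the same contrast of distribution functions to estimate the quantile-preserving map between the arms. The inequality $D\ge0$ is a Kantorovich dual inequality, and the sufficiency half of Theorem 1 parallels the classical optimality of monotone couplings for supermodular functions [14].

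With several outcomes a differential constraint appears.

**Theorem 2.** *Let $K=1$ and $m\ge1$. A smooth function $V$ is the potential of a smooth valid loss if and only if the matrix*
$$H=\big(\partial^2V/\partial y_{0r}\partial y_{1s}\big)_{r,s\le m}$$
*is everywhere symmetric and positive semidefinite. The loss is then unique up to a null loss. Its score $\psi(a,y)=\nabla_aL_0(a,y)$ is the gradient of a convex function of $y$, and $\nabla_aL_1(a,y)=-\psi(a,y-a)$.*

In particular, no smooth valid two-arm loss for a scalar outcome has a redescending score.

*Remark 3.* For $m\ge2$, the linear term $g+c\tau$ of [6] can be forced. Take $\rho(s)=(1+|s|^2)^{1/2}$ and seek a score $\psi(a,y)=\nabla\rho\{y-\gamma(a)\}$ with $\gamma$ smooth. For $m=1$ every $\gamma$ is possible.

For $m\ge2$, the matrix $\nabla^2\rho(s)\gamma'(a)$ must be symmetric for all $s$, because $\psi$ is a gradient in $a$. Taking $s=0$ shows that $\gamma'(a)$ is symmetric. Then $ss^\top\gamma'(a)$ is symmetric for all $s$, so $\gamma'(a)$ is a multiple of the identity. Each $\gamma_r$ therefore depends only on $a_r$, and all have the same derivative. Hence $\gamma(a)=g+ca$ with a scalar constant $c$.

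### 2.4 Completeness of the Learners under the $L_1$ Loss

We now allow any $K$ and $m$. A loss is **generated** by a family if it is a limit, uniformly on compact sets, of finite linear combinations of members of the family and null losses.

**Theorem 3.** *Let $L$ be a valid loss of at most polynomial growth in $(a,y)$.*

*(a) $L$ is generated by the LAD learners and the Bregman losses.*

*(b) If $L$ is robust, or if $K=1$, or if $m=1$, then $L$ is generated by the LAD learners alone.*

*(c) If $K\ge2$ and $m\ge2$, some quadratic Bregman losses are not generated by the LAD learners.*

*Remark 4.* For $m\ge2$, part (b) is a rigidity statement. The potentials of the LAD learners are far from dense among functions of $(K+1)m$ variables, since they all solve an explicit system of second-order equations. We show that validity and robustness force the same system. For $K=1$ and $m=2$, it is the ultrahyperbolic equation with which John [15] characterized the range of the X-ray transform. Symmetry of second derivatives was used earlier to restrict losses for vector-valued functionals by Fissler and Ziegel [10].

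### 2.5 A Bounded Valid Loss

A valid loss of the form (1) has regret convex in $a$, so its regret is unbounded unless it vanishes. By (3), however, every finite measure in $\mathcal M$ gives bounded regret. Gumbel's bivariate logistic distribution [16] gives a closed form, which extends to any $K$ when $m=1$:
$$\ell(a;y,t)=\frac1{p_t}\,\frac{\pi_t^2}{\pi_t+e^{g-y}},\qquad \pi_t=\frac{e^{-a_t}}{\sum_{k=0}^Ke^{-a_k}}.\tag{6}$$
By the Cauchy–Schwarz inequality,
$$\sum_j\frac{\pi_j^2}{\pi_j+e^{g-y_j}}\ge\frac1{1+\sum_je^{g-y_j}},$$
with equality only when $\pi_j\propto e^{-y_j}$. So (6) is strictly valid for every $g$.

Suppose the propensity scores are at least $p_*$. Corrupting a fraction $\epsilon$ of the records, covariates included, then changes the empirical risk of every candidate function by at most $\epsilon/p_*$. The bisquare loss offers this kind of protection only by giving up validity. The example also shows that negative coefficients are needed in Theorem 3, since positive combinations have convex regret.

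## 3. Asymptotic Properties of $\hat\tau$

Let $m=1$, and consider $n$ independent observations from one covariate stratum. Suppose $U$ has an absolutely continuous density $f$ with finite Fisher information $I$. Then
$$I=\sup_\psi\frac{\{E\psi'(U)\}^2}{E\psi(U)^2},$$
where $\psi$ ranges over $C^1$ functions with $\psi(U)$ and $\psi'(U)$ square integrable. Cutting off and mollifying shows that smooth compactly supported $\psi$ suffice.

Let $I^\uparrow$ be the same supremum over nondecreasing $\psi$. This is the antitonic information of Feng, Kao, Xu and Samworth [17], which governs convex M-estimation in linear regression. They show that $I^\uparrow\le I$, with equality if and only if $f$ is log-concave, and that $I^\uparrow/I\approx0.878$ for the Cauchy law.

Let $\hat\tau$ minimize the empirical loss over a compact set $\Theta$ with $\tau$ in its interior. We call a loss **regular** if it meets the following conditions.

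- R1. It is smooth and strictly valid.
- R2. The derivatives $\nabla_aL_j$, $\nabla_a^2L_j$ and $\partial_y\nabla_aL_j$ at $(a,U+\tau_j)$ are dominated over $a\in\Theta$ by a square integrable function of $U$.
- R3. $A=\sum_jE\nabla_a^2L_j(\tau,U+\tau_j)$ is nonsingular.

Standard M-estimation theory [18, Theorems 5.7 and 5.23] then gives $\sqrt n(\hat\tau-\tau)\to N(0,\Sigma)$, where
$$\Sigma=A^{-1}BA^{-1},\qquad B=\sum_jp_j^{-1}E\{\nabla_aL_j\nabla_aL_j^\top\}(\tau,U+\tau_j).$$
Put $\Sigma_0=\operatorname{diag}(p_1^{-1},\dots,p_K^{-1})+p_0^{-1}\mathbf 1\mathbf 1^\top$.

**Theorem 4.** *(a) Every regular loss satisfies $\operatorname{tr}(\Sigma_0^{-1}\Sigma)\ge K/I^\uparrow$. Regular losses of the form (1) have $\Sigma=\sigma^2\Sigma_0$, and the infimum of $\sigma^2$ among them is $1/I^\uparrow$.*

*(b) Over all regular losses,*
$$\inf\Sigma_{11}=\Big(\frac1{p_0}+\frac1{p_1}\Big)\times\begin{cases}1/I^\uparrow,&K=1,\\ 1/I,&K\ge2.\end{cases}$$
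*In both cases robust losses approach the infimum.*

*Remark 5.* By (a), no regular loss improves on the unified formulation on average over the contrasts. For a single contrast and a density that is not log-concave, it can be beaten as soon as there is a third arm. The value for $K\ge2$ is the Cramér–Rao bound when $f$ is known up to location, and the third arm does not enter that bound. The third arm helps because validity then asks only for a monotone *matrix* of scores, one linear combination of which may redescend. The losses approaching the infimum are tuned to $(f,\tau)$, but remain strictly valid for all effects and error laws.

## 4. Discussion

The formulation of Li, Wang and Tu was assembled from known learners. Theorem 3 shows that its LAD members generate every robust valid loss of polynomial growth, including losses for designs that their paper did not consider. The formulation still omits useful individual losses, such as the bounded loss (6) and the efficient three-arm losses of Theorem 4.

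The results have limits. Propensity scores are treated as known, and we have not studied finite-sample performance. For $K\ge2$ we determine the closed linear span of the valid losses, but not which members of the span are valid.

The local criterion of Theorem 2 does not settle that question. For $K=2$ and $m=1$, take
$$L_0=2a_1e^y-a_2e^{-y},\qquad L_1=2e^{y-a_1},\qquad L_2=e^{a_2-y},$$
and add (2) with $\Phi=a_1a_2$. With $v=a-\tau$, the regret is
$$2e^u(e^{-v_1}-1+v_1)+e^{-u}(e^{v_2}-1-v_2)+v_1v_2.$$
It has a strict local minimum at $v=0$ for every $u$, yet it is negative at $v=(t,-t)$ for large $t$.

## Appendices

### A. Derivation and Proofs

#### A.1. Expressing the existing methods in our notation

Conditions C1–C3 of [6] read $p_1w_1c_1+p_0w_0c_0=0$, $c_1-c_0=1$ and $w_jc_j\ne0$. With $w_j>0$, the $c_j$ have opposite signs. Hence $c_1=\omega_0$ and $c_0=-\omega_1$ for positive weights summing to one, and $p_jw_j\propto\omega_j$. This gives (1).

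Put $v=a-\tau$, $\bar v=\sum_k\omega_kv_k$ and $s=\sum_j\omega_jy_j-g$. The regret of (1) is
$$\sum_j\omega_j\rho(s+\bar v-v_j)-\rho(s).$$
For convex $\rho$ it is nonnegative by Jensen's inequality. Conversely, taking $v_1=\dots=v_K$ gives the convexity inequality with weights $(\omega_0,1-\omega_0)$ at every pair of points. For continuous $\rho$ this implies convexity.

A null loss has zero regret. Conversely, if $D\equiv0$, then $\sum_j\{L_j(a,y_j)-L_j(0,y_j)\}=0$ for all $\mathbf y$. Each summand is therefore free of $y_j$, and $L$ is null.

#### A.2. Basic properties and the two-arm theorems

Call a smooth loss **stationary** if
$$\sum_j\nabla_aL_j(\tau,u+\tau_j)=0\quad\text{for all }u,\tau.\tag{7}$$
Smooth valid losses are stationary. So are (1) and (2) for all smooth $\rho$ and $\Phi$, convex or not, because their regrets are $O(|v|^2)$.

**Lemma 1.** *A stationary loss satisfies $\nabla_{y_j}V(\mathbf y)=\nabla_yL_j(\tau,y_j)$. If its potential is zero, it is null.*

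*Proof.* Differentiate $V(\mathbf y)=\sum_jL_j(\tau(\mathbf y),y_j)$. The derivatives through $\tau$ cancel by (7). If $V=0$, it follows that $L_j=h_j(a)$, and then $\sum_jh_j=V=0$. ∎

**Lemma 2.** *Let $L$ be valid and let $\phi$ be a smooth compactly supported probability density. Then*
$$L_j^\phi(a,y)=\int L_j(a-\tau',\,y-u'-\tau_j')\,\phi(u',\tau')\,du'd\tau'$$
*is a smooth valid loss with potential $V*\phi$. It tends to $L$ locally uniformly as $\phi$ is rescaled toward a point mass at zero. If $L$ has polynomial growth, the same holds for Gaussian $\phi$, and $L^\phi$ is then entire.*

*Proof.* Substitution gives the potential, and gives the regret
$$\int D(a-\tau';u-u',\tau-\tau')\,\phi(u',\tau')\,du'd\tau'\ge0.$$
For each $j$, the map $(u',\tau')\mapsto(\tau',u'+\tau_j')$ is a linear bijection. So $L_j^\phi=L_j*\phi_j$ is an ordinary convolution with a density $\phi_j$ of the same kind. The remaining claims are standard properties of convolution. ∎

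*Proof of Theorem 2.* Let $L$ be stationary and put $\psi=\nabla_aL_0$. Then (7) says $\nabla_aL_1(a,y)=-\psi(a,y-a)$. By Lemma 1,
$$\nabla_{y_0}V(y,y+a)=\nabla_yL_0(a,y).\tag{8}$$
Differentiating (8) in $y$ gives $\nabla^2_{y_0}V+H=\nabla_y^2L_0$, so $H$ is symmetric. Differentiating it in $a$ shows that $H(y,y+a)$ is the Jacobian of $\psi(a,\cdot)$.

Along $a=\tau+tv$ we therefore have
$$\frac{d}{dt}D(a;\mathbf y)=v^\top\{\psi(a,y_0)-\psi(a,y_0-tv)\}=\int_0^tv^\top H\{y_0-sv,\,y_1+(t-s)v\}\,v\,ds.$$
Integrating over $t\in[0,1]$ gives
$$D(\tau+v;\mathbf y)=\iint_{s,s'\ge0,\ s+s'\le1}v^\top H(y_0-sv,\,y_1+s'v)\,v\,ds\,ds'.\tag{9}$$
Thus $H\succeq0$ implies validity. Letting $v\to0$ along each direction gives the converse. The statement about $\psi$ follows from the form of its Jacobian, and uniqueness follows from Lemma 1.

It remains to construct a stationary loss from a function $V$ with symmetric $H$. The left side of (8) then has a symmetric Jacobian in $y$, so (8) is solved by
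$$L_0(a,y)=\int_0^1y^\top\nabla_{y_0}V(sy,sy+a)\,ds.$$
Put $L_1(a,y)=V(y-a,y)-L_0(a,y-a)$. This loss has potential $V$. The chain rule gives $\nabla_{y_0}V=\nabla_yL_0-\sum_j\nabla_aL_j$, which together with (8) yields (7). ∎

*Proof of Theorem 1.* Let $L$ be valid. For $m=1$, (9) states that the regret of $L^\phi$ is the integral over $\Delta(a;\mathbf y)$ of $\partial_{y_0}\partial_{y_1}(V*\phi)\ge0$. Passing to the limit shows that $V$ has nonnegative increments over rectangles. So $\nu=\partial_{y_0}\partial_{y_1}V$ is a locally finite measure, and its mollifications converge to it vaguely. Consequently
$$\nu(\operatorname{int}\Delta)\le D(a;\mathbf y)\le\nu(\Delta).$$

Dilating a nondegenerate $\Delta$ about its centroid gives triangles of the same type. Apply the left inequality to slightly larger triangles and the right one to slightly smaller triangles. Continuity of $D$ gives $\nu(\Delta)\le D\le\nu(\operatorname{int}\Delta)$. Hence (3) holds and all edges have measure zero, so $\nu\in\mathcal M$.

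Conversely, let $\nu\in\mathcal M$. The integrands in (4) have bounded support, locally uniformly in $(a,y)$. Their discontinuities lie on null lines, so $L$ is continuous by dominated convergence. For $a<a'$ and $S=\{a<z_1-z_0\le a'\}$,
$$\sum_j\{L_j(a',y_j)-L_j(a,y_j)\}=\int_S\{1(z_0\le y_0)-1(z_1\le y_1)\}\,d\nu.\tag{10}$$
If $a=y_1-y_0$, the integrand on $S$ equals $1(z_0\le y_0,\,z_1>y_1)$. If $a'=y_1-y_0$, it equals $-1(z_0>y_0,\,z_1\le y_1)$. These two cases prove (3).

For large $a$, the mass of a rectangle is an alternating sum of the masses of the four triangles $\Delta(a;\cdot)$ based at its corners. So $D$ determines $\nu$, and A.1 completes the bijection. Finally, every nonempty open set contains a nondegenerate triangle of this type, and every such triangle has nonempty interior. This proves the statement on strict validity. ∎

*Proof of Corollary 1.* Up to a sign and a constant, the $j$th summand in (10) is $\int_S\{1(z_j\le y_j)-1(z_j\le0)\}\,d\nu$. For each $y_j$ this integrand has one sign, so the assumed integrability justifies Fubini's theorem. Taking expectations gives (5), because the jumps of $F_0$ and $F_1$ lie on countably many null lines.

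Suppose the supremum $\delta$ of the quantile effects is finite, and let $\delta\le a<a'$. On $S$ we have $F_1(z_1)\ge F_0(z_1-\delta)\ge F_0(z_0)$. The last inequality is strict when $z_0<s<z_1-\delta$ for a support point $s$ of $F_0$, and this holds on a nonempty open subset of $S$. Thus $R$ is strictly increasing on $[\delta,\infty)$. The argument below the infimum is symmetric. ∎

#### A.3. Completeness

Use the coordinates $x_0=u$ and $x_j=\tau_j$ for $j\ge1$, and write $\partial_{jr}=\partial/\partial x_{jr}$. Define
$$J_{jk}^{rs}=\partial_{jr}\partial_{ks}-\partial_{js}\partial_{kr},\qquad 0\le j,k\le K,\quad 1\le r,s\le m.$$
We write $JV=0$ if all these operators annihilate $V$. The proof of Theorem 3 rests on two lemmas.

**Lemma 3.** *Let $L$ be stationary.*

*(i) $J_{0k}^{rs}V=0$ for all $k,r,s$.*

*(ii) Each $J_{jk}^{rs}V$ is free of $u$.*

*(iii) If $\nabla_aL_j(a,y)=o(|y|)$ for every $a$ and $j$, then $JV=0$.*

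*Proof.* By Lemma 1, $\partial_{kr}V=\partial_{y_r}L_k(\tau,u+\tau_k)$ for $k\ge1$. Hence $\partial_{0t}\partial_{kr}V=\partial_{y_t}\partial_{y_r}L_k$ is symmetric in $(t,r)$, which is (i).

By (i), the array $\partial_{0t}\partial_{jr}\partial_{ks}V$ is unchanged on swapping $t$ with $r$, and on swapping $t$ with $s$. It is therefore unchanged on swapping $r$ with $s$, which is (ii).

For (iii), take distinct $j,k\ge1$. Fix $\tau$ and put $Q_s(y)=\partial_{a_{ks}}L_j(\tau,y)$. Then
$$J_{jk}^{rs}V=(\partial_{y_r}Q_s-\partial_{y_s}Q_r)(u+\tau_j).$$
By (ii) this curl is a constant $\kappa$. Green's theorem on a disc of radius $t$ in the $(y_r,y_s)$-plane gives $\pi t^2\kappa=o(t^2)$. So $\kappa=0$. ∎

**Lemma 4.** *A polynomial $W$ with $JW=0$ is a linear combination of the functions*
$$\Big\{\xi^\top\Big(u+\sum_{k\ge1}\omega_k\tau_k\Big)\Big\}^d,$$
*where $d\ge0$, $\xi\in\mathbb R^m$, and $\omega$ is as in (1).*

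*Proof.* We may take $W$ homogeneous of degree $d$. The constants $\partial_{j_1r_1}\cdots\partial_{j_dr_d}W$ are invariant under permutations of the pairs $(j_i,r_i)$. Since $JW=0$, they are also invariant under permutations of the $r_i$ alone. They therefore form an element of $\operatorname{Sym}^d(\mathbb R^{K+1})\otimes\operatorname{Sym}^d(\mathbb R^m)$.

The tensors $\mu^{\otimes d}$, with $\mu$ in any nonempty open set, span $\operatorname{Sym}^d$. Indeed, a linear functional annihilating them defines a polynomial that vanishes on an open set. Apply this to the positive multiples of the vectors $(1,\omega_1,\dots,\omega_K)$ in the first factor, and to $\xi\in\mathbb R^m$ in the second. ∎

*Proof of Theorem 3.* (a) By Lemma 2 it suffices to treat $L^\phi$ with Gaussian $\phi$. This loss is entire, so its Taylor polynomials converge to it locally uniformly. Equation (7) holds separately in each degree, so each Taylor polynomial $P$ is stationary.

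Let $W$ be the potential of $P$, and put $\Phi(\tau)=-W(0,\tau)$. Lemma 3(i) and (ii) give $J(W+\Phi)=0$. By Lemma 4, $W+\Phi$ is the potential of a linear combination of losses (1) with $g=0$ and $\rho(s)=(\xi^\top s)^d$. The function $-\Phi$ is the potential of (2). By Lemma 1, $P$ is the sum of these losses and a null loss.

On a compact interval, $t^d$ is a uniform limit of piecewise linear functions, and hence of linear combinations of translates of $|t|$. So the terms of type (1) are generated by LAD learners. The polynomial $\Phi$ is a difference of convex polynomials, as one sees by adding a large multiple of a high power of $1+|a|^2$. So the term of type (2) is a difference of Bregman losses.

(b) It is enough to show $J(V*\phi)=0$ for Gaussian $\phi$. Then $JW=0$, because $W$ is a Taylor polynomial of $V*\phi$, and the argument in (a) applies with $\Phi=0$.

If $m=1$, every operator $J_{jk}^{rs}$ is zero. If $K=1$, Lemma 3(i) applies. If $L$ is robust, first take $\phi$ compactly supported. Then
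$$\nabla_aL_j^\phi=\{L_j-L_j(0,\cdot)\}*\nabla_a\phi_j=o(|y|),$$
and Lemma 3(iii) gives $J(V*\phi)=0$. Shrinking $\phi$ shows that $JV=0$ as a distribution. Since $V$ has polynomial growth, the equations persist under Gaussian convolution.

(c) The potential of an LAD learner is a function of $\xi^\top(u+\sum_k\omega_k\tau_k)$. That of a null loss is $\sum_jq_j(u+\tau_j)$. Both satisfy $J_{12}^{12}V=0$ as distributions, and so does the potential of every loss they generate. The Bregman loss with $\Phi(a)=(a_{11}+a_{22})^2$ has $J_{12}^{12}V=-2$. ∎

#### A.4. Asymptotic properties

Let $m=1$. The **score matrix** of a smooth loss at $\tau$ is the $K\times K$ matrix $\Psi(u)$ whose $k$th column is $-\nabla_aL_k(\tau,u+\tau_k)$. Let $e_1,\dots,e_K$ be the coordinate vectors, and put $\lambda(u)=(1+u^2)^{-1}$. Below, $c$ and $C$ denote positive constants that do not depend on $(a,u,\tau)$.

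**Lemma 5.** *Let $\Psi$ be a smooth, bounded, symmetric matrix function with*
$$c\lambda\,\mathrm{Id}\preceq\Psi'\preceq C\lambda\,\mathrm{Id},\qquad\|\Psi''\|\le C\lambda.$$
*Then $\Psi$ is the score matrix at $\tau=0$ of a smooth, robust, strictly valid loss. The derivatives in R2 are bounded in $y$, locally uniformly in $a$.*

*Proof.* We take $L=L^0+\kappa L^1$ with $\kappa$ large. The first term has the required score, and the second makes the sum valid. Write $v=a-\tau$ and $M=\max_j\max(|a_j|,|\tau_j|)$. We use the inequality $\lambda(u+s)\le2(1+s^2)\lambda(u)$.

Define
$$L_j^0(a,y)=-e_j^\top\Psi(y-a_j)a\quad(j\ge1),\qquad L_0^0(a,y)=\mathbf 1^\top\Psi(y)a-\tfrac12a^\top\Psi'(y)a.$$
The score matrix of $L^0$ at zero is $\Psi$. Its regret is
$$D^0=\tfrac12v^\top\Psi'(u)v+\sum_{j\ge1}e_j^\top\{\Psi(u)-\Psi(u-v_j)-v_j\Psi'(u)\}a.$$
Taylor's theorem gives
$$D^0\ge\lambda(u)|v|^2\{c_1-C_1(M+M^3)\}.\tag{11}$$

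To build $L^1$, let $G(t)=t^2+t^6$. For each pair $0\le i<j\le K$, put $d=a_j-a_i$ and add
$$\arctan(y)\int_0^dG(t)\,dt\ \text{ to }L_i^1,\qquad -\int_0^dG(t)\arctan(y-t)\,dt\ \text{ to }L_j^1.$$
Since $G(0)=0$, the score matrix of $L^1$ at zero vanishes. With $d^*=\tau_j-\tau_i$, the regret from this pair is
$$\int_{d^*}^dG(t)\{\arctan(y_i)-\arctan(y_i-t+d^*)\}\,dt.$$

Both arguments of $\arctan$ lie within $3M$ of $u$. The braces therefore have the sign of $t-d^*$, and absolute value at least $c|t-d^*|\lambda(u)/(1+M^2)$. Let $M_{ij}=\max(|d|,|d^*|)$. On the quarter of the interval nearest its endpoint of largest modulus, $|t|\ge M_{ij}/2$. So the regret from the pair is at least
$$c\,(v_j-v_i)^2\,G(M_{ij})\,\lambda(u)/(1+M^2).$$

One of the vectors $(a_0,\dots,a_K)$ and $(\tau_0,\dots,\tau_K)$ has range at least $M$. Its ordered entries then have a gap of at least $M/K$. This gap splits the arms into two nonempty groups, with $M_{ij}\ge M/K$ for every pair across them. Those pairs form a connected graph and $v_0=0$, so their terms $(v_j-v_i)^2$ sum to at least $c|v|^2$. Hence
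$$D^1\ge c_2\,\lambda(u)|v|^2(M^2+M^4).\tag{12}$$

If $M\ge C_1/(\kappa c_2)$, then $\kappa D^1$ absorbs the negative term in (11). Otherwise $C_1(M+M^3)<c_1$, provided $\kappa$ is large. So $L$ is strictly valid. Finally, $L$ and the derivatives in R2 are bounded in $y$, locally uniformly in $a$, by inspection. ∎

*Proof of Theorem 4.* For a regular loss, (7) gives $\nabla_aL_0(\tau,u)=\Psi(u)\mathbf 1$. Differentiating (7) in each $\tau_k$ gives $\Psi'(u)=\nabla_a^2D(\tau;u,\tau)\succeq0$. Therefore
$$A=E\Psi'(U),\qquad B=E\{\Psi(U)\Sigma_0\Psi(U)^\top\}.$$

(a) Put $\tilde\Psi=\Sigma_0^{1/2}\Psi\Sigma_0^{1/2}$, and let $b_1,\dots,b_K$ be orthonormal eigenvectors of $E\tilde\Psi'$. Each $\psi_k=b_k^\top\tilde\Psi b_k$ is nondecreasing, and the corresponding eigenvalue is $E\psi_k'$. Thus
$$\operatorname{tr}(\Sigma_0^{-1}\Sigma)=\sum_k\frac{E|\tilde\Psi^\top b_k|^2}{(E\psi_k')^2}\ge\sum_k\frac{E\psi_k^2}{(E\psi_k')^2}\ge\frac K{I^\uparrow}.$$

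For the loss (1), $\Psi(u)$ is the product of $\psi(u)=\rho'(u-g+\sum_k\omega_k\tau_k)$ and the invertible matrix $(\omega_j1(j=k)-\omega_j\omega_k)_{j,k\ge1}$. Hence $\Sigma=\Sigma_0E\psi^2/(E\psi')^2$. Every smooth bounded $\psi$ with bounded positive derivative arises from a regular robust loss of this form. Such functions approach the supremum $I^\uparrow$: given a nondecreasing $\psi$, cut off $\psi'$, mollify, and add a small multiple of $\arctan$.

(b) The case $K=1$ is part (a). For $K\ge2$, put $\chi=\Psi^\top A^{-1}e_1$, so that $E\chi'=e_1$. Both $\chi_1$ and $\mathbf 1^\top\chi$ have expected derivative one. Therefore
$$\Sigma_{11}=E\chi^\top\Sigma_0\chi\ge\frac{E\chi_1^2}{p_1}+\frac{E(\mathbf 1^\top\chi)^2}{p_0}\ge\Big(\frac1{p_0}+\frac1{p_1}\Big)\frac1I.$$

For the reverse inequality we may assume $\tau=0$, since replacing $L_j(a,y)$ by $L_j(a-\tau,y-\tau_j)$ preserves strict validity and robustness. Given $\eta>0$, choose a smooth compactly supported $\psi$ with $E\psi'=1$ and $E\psi^2\le1/I+\eta$. Put $\zeta=\arctan/E\lambda(U)$, so that $E\zeta'=1$. Fix $\beta>\sup(\psi'/\zeta')^2$ and $\epsilon>0$.

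Let $\Psi$ be block diagonal, with leading block
$$\begin{pmatrix}\beta\zeta&\epsilon(\psi-\beta\zeta)\\ \epsilon(\psi-\beta\zeta)&\epsilon^2\{(1+\beta)\zeta-2\psi\}\end{pmatrix}$$
and remaining diagonal entries $\zeta$. The leading block of $\Psi'/\zeta'$ is bounded and has first entry $\beta>0$. Its determinant is $\epsilon^2\{\beta-(\psi'/\zeta')^2\}$, which is positive and bounded away from zero. So Lemma 5 provides a regular robust loss with score matrix $\Psi$.

For $\alpha=e_1+\epsilon^{-1}e_2$, direct multiplication gives
$$\Psi\alpha=\psi e_1+\epsilon(\zeta-\psi)e_2.$$
Differentiating and taking expectations gives $A\alpha=e_1$, so $\chi=\Psi\alpha$. As $\epsilon\to0$,
$$\Sigma_{11}\to\Big(\frac1{p_0}+\frac1{p_1}\Big)E\psi^2.$$
Letting $\eta\to0$ completes the proof. ∎
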